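# Approximating the Weights, Not the Paths: Backward-Stable APSP in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bringmann, Künnemann and Węgrzycki showed how to $(1+\varepsilon)$-approximate All-Pairs Shortest Paths (APSP) in strongly polynomial time, that is, with no dependence on the range of the weights. We ask for a stronger output. The algorithm may change each edge weight by a factor of at most $1+\varepsilon$, but it must then return the *exact* shortest paths of the changed graph. For arbitrary positive weights and $1/n\le\varepsilon\le1$, we obtain the following Monte Carlo algorithms.

- On undirected graphs, the problem can be solved in strongly polynomial time $n^{\omega+o(1)}/\varepsilon$, where $\omega$ is the exponent of matrix multiplication.
- On directed graphs, it reduces to $\tilde O(1/\varepsilon)$ Min-Max Products, and so takes time $\tilde O(n^{(3+\omega)/2}/\varepsilon)$. For constant $\varepsilon$ it is equivalent to Min-Max Product.

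Both results follow from exact algorithms for graphs whose weights may span any number of scales and whose log-weights carry independent exponential, Laplace or Gaussian noise.

## 1 Introduction

*Backward error* is a standard way to judge a computation on floating-point data. An answer has small forward error if it is close to the true answer. It has small backward error if it is the true answer for a nearby input. An answer of the second kind has every structural property of an exact solution.

Approximation schemes for APSP bound the forward error. Zwick's scheme [17] takes time $\tilde O(\frac{n^\omega}{\varepsilon}\log W)$ for weights in $[1,W]$. Motivated by floating-point inputs, Bringmann, Künnemann and Węgrzycki [5] removed the dependence on $W$. They obtained time $\tilde O(n^\omega/\varepsilon)$ on undirected graphs and $\tilde O(n^{(3+\omega)/2}/\varepsilon)$ on directed graphs, and proved the directed problem equivalent to Min-Max Product.

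### 1.1 Backward Approximation of APSP

The input format of [5] rests on the observation that one may change every weight by a factor $1+\varepsilon$. We study what happens when this is the *only* approximation allowed.

> **Backward $(1+\varepsilon)$-Approximate APSP**
>
> **Input:** A graph on $n$ vertices with positive edge weights $\bar w$.
>
> **Task:** Compute weights $w$ with $\bar w(e)\le w(e)\le(1+\varepsilon)\bar w(e)$ for all edges $e$, and a shortest-path tree for $w$ from every vertex.

A solution gives $(1+\varepsilon)$-approximate distances that satisfy the triangle inequality exactly. Every subpath of a reported path is again approximately shortest. Moreover, a reported path $P$ and any path $P'$ with the same endpoints satisfy
$$\bar w(P\setminus P')\le(1+\varepsilon)\,\bar w(P'\setminus P).$$
A forward approximation guarantees none of these structural properties. For instance, one heavy edge on a path can hide a long detour among its light edges.

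Our question is:

> *Does backward approximation of APSP cost more than forward approximation?*

### 1.2 Our Results

We match the bounds of [5], up to a factor $n^{o(1)}$ on undirected graphs and a polylogarithmic factor on directed graphs. Throughout, weights are positive, $1/n\le\varepsilon\le1$, and algorithms are randomized and correct with high probability (w.h.p.).

**Theorem 1.1.** *Backward $(1+\varepsilon)$-Approximate Undirected APSP can be solved in strongly polynomial time $n^{\omega+o(1)}/\varepsilon$.*

With the bound $\omega\le9/4$ of the preprint [11], this is $n^{2.25+o(1)}/\varepsilon$.

Let $T(n)\ge n^2$ be the time for an $n\times n$ Min-Max Product. Duan and Pettie [7] showed that $T(n)=\tilde O(n^{(3+\omega)/2})$. An improvement is reported in [8], and any improvement carries over to the next theorem.

**Theorem 1.2.** *Backward $(1+\varepsilon)$-Approximate Directed APSP can be solved in strongly polynomial time $\tilde O(T(n)/\varepsilon)$.*

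Both algorithms are reductions, and both reductions have a converse.

**Theorem 1.3.**

1. *For any $c\ge2$, the directed problem is in strongly polynomial time $\tilde O(n^c/\mathrm{poly}(\varepsilon))$ if and only if Min-Max Product is in time $\tilde O(n^c)$.*
2. *The undirected problem reduces in time $n^{2+o(1)}$ to $n^{o(1)}$ Min-Plus Products of $n\times n$ matrices with integer entries at most $n^{o(1)}/\varepsilon$. Conversely, such a product with entries at most $1/(7\varepsilon)$ reduces to one undirected instance on $3n$ vertices.*

Our algorithms choose $w$ at random and never look at $\bar w$ again. Call random weights $w$ **$\sigma$-smooth** if they are independent and each $\ln w(e)$ has a density $\varphi_e$ with
$$\varphi_e(z-s)\ge e^{-s/\sigma}\varphi_e(z)\qquad\text{for all }z\in\mathbb R,\ s\ge0.$$

**Theorem 1.4.** *Let $n^{-2}\le\sigma\le1$. On any graph with $\sigma$-smooth weights, exact shortest-path trees from all vertices can be computed w.h.p. in strongly polynomial time $n^{\omega+o(1)}/\sigma$ if the graph is undirected, and $\tilde O(T(n)/\sigma)$ if it is directed.*

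This covers $w(e)=\bar w(e)\exp(-\sigma Z_e)$ for arbitrary $\bar w$ and standard exponential or Laplace variables $Z_e$. Gaussian $Z_e$ cost an extra factor $O(\sqrt{\log n})$: replace the left tail of $\ln w(e)$ beyond $O(\sqrt{\log n})$ standard deviations by an exponential tail, which changes the distribution by an inverse-polynomial amount. Uniform noise is not covered.

### 1.3 Technical Overview

Relative noise barely moves the light edges. A pair of vertices can therefore still have exponentially many paths whose lengths agree to any polynomial precision. Our main structural result says that few *edges* compete for a given place on a shortest path, provided that each edge is judged at its own scale.

We view an undirected edge as two arcs. Given nonnegative weights $\ell$ with distance function $d$, the **slack** of an arc $a=(x,y)$ for a pair $(u,v)$ is
$$\operatorname{slack}_{uv}(a)=d(u,x)+\ell(a)+d(y,v)-d(u,v).$$
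The **scale** of $a$ is the power of two $q$ with $q\le\ell(a)<2q$, and its **position** is $d(u,x)$.

Let $r=\lceil\log n\rceil$, and let $\delta$ be the largest power of two that is at most $\sigma/(8r^2)$. An arc of scale $q$ is a **rival** for $(u,v)$ if its slack is at most $\delta q$. We call $\ell$ **uncrowded at $(u,v,q)$** if each window $[iq/4,(i+1)q/4)$, $i\in\mathbb Z$, contains the positions of fewer than $r$ rivals of scale $q$.

**Theorem 1.5 (Few Rivals).** *Let $w$ be $\sigma$-smooth with $\sigma\le1$, and let $U=n^{O(1)}$. W.h.p. both of the following hold.*

1. *The weights $w$ are uncrowded at every $(u,v,q)$ with $d(u,v)\le Uq$.*
2. *For every power of two $\tau$, the weights $\lfloor w/\tau\rfloor$ are uncrowded at every $(u,v,q)$ with $1/\delta\le q\le U$ and $d(u,v)\le U$, where $d$ refers to these weights.*

An approximate matrix product over a random subset of the arcs can thus identify an arc of the true shortest path. Evaluating that arc separately then removes the product's rounding error.

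On directed graphs, an arc carrying a $1/h$ fraction of a path needs relative precision about $\delta/h$. For some $h$ there are about $h$ such arcs, so a sample of about $n/h$ vertices hits one. The two factors of $h$ cancel when the product is converted to a Min-Max Product.

On undirected graphs, we propagate accurate distances along a path in long jumps, using residues to keep the matrix entries small. The obstacle is that a jump cannot land on an arc of larger scale than the arc it starts from. We show that $n^{o(1)}$ moves suffice, however the scales are arranged along the path.

### 1.4 Further Related Work

**Exact APSP.** Any exact algorithm has backward error zero. APSP is now truly subcubic [2], but with exponents close to 3; for example, [3] gives $O(n^{2.993})$ for real weights.

The closest earlier route to backward approximation that we know is to round all weights to powers of $1+\varepsilon$ and apply the few-weights algorithm of Abboud, Fischer, Jin, Vassilevska Williams and Xi [1]. That algorithm is truly subcubic for up to $n^{3-\omega-\Omega(1)}$ distinct weights per node, and has exponent $(3+\omega)/2$ already for one weight per node. Rounding leaves up to $\Theta(\varepsilon^{-1}\log W)$ weights, so this route is not strongly polynomial. Theorem 1.1 improves its exponent even for polynomially bounded $W$.

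**Stronger approximations.** Rozhoň et al. [13] study single-source approximate distances that obey a form of the triangle inequality.

**Random weights.** Theorem 1.4 is a smoothed bound in the sense of Spielman and Teng [16]. For complete graphs with independent uniform weights, APSP takes time $O(n^2)$ [12]. Theorem 1.5 is in the spirit of the exponential-shift argument of Miller, Peng and Xu [9], which Dorkofikis et al. [6] apply to perturbed shortest paths crossing the boundary of a cluster. In our setting, the set of competing edges itself depends on the noise.

**Borrowed techniques.** Lemma 2.1 is a standard isolation argument [4, 10]. Trading sample size against precision is the idea behind Zwick's bridging sets [17]. The use of residues in undirected graphs goes back to Seidel [14] and Shoshan and Zwick [15]. The passage from sums to maxima and the amortized contraction of light edges follow [5].

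### 1.5 Organization

Section 2 derives Theorems 1.1 and 1.2 from Theorem 1.4. Section 3 treats directed graphs, and Section 4 proves the equivalences. Section 5 proves Theorem 1.5, and Section 6 treats undirected graphs.

## 2 Preliminaries

**Notation.** Graphs are simple, and powers of two may have negative exponents. "W.h.p." means with probability $1-O(n^{-c_0})$ for an arbitrary constant $c_0\ge1$. We set $\gamma=n^{-c_0-6}$.

The Min-Plus and Min-Max Products have entries $\min_k(A[i,k]+B[k,j])$ and $\min_k\max\{A[i,k],B[k,j]\}$. Our products always return a minimizing index $k$, called a witness. With entries in $\{0,\dots,M,\infty\}$, a Min-Plus Product with witnesses takes time $Mn^{\omega+o(1)}$ for $M=n^{O(1)}$ [17]. For Min-Max Product, we replace the entries by distinct ranks, so that each output value identifies its witness.

### 2.1 Machine Model

We use the model of [5]: floating-point numbers with $O(\log n)$-bit mantissas and arbitrary exponents, at unit cost per operation. Smooth weights are real numbers, but our algorithms read only their exponents and $O(\log n)$ leading bits. The resulting trees are nevertheless exact for the real weights.

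### 2.2 From High Precision to Exact Paths

Integrating the definition of smoothness over $s\ge0$ gives $\varphi_e\le1/\sigma$. The density $f_e(x)=\varphi_e(\ln x)/x$ of $w(e)$ satisfies
$$f_e(x-s)\ge e^{-2s/(\sigma x)}f_e(x)\qquad\text{for }0\le s\le x/2.\tag{1}$$
Shortest paths are unique almost surely. We write $P_{uv}$ for the one from $u$ to $v$.

**Lemma 2.1.** *W.h.p., for every pair with $d(u,v)<\infty$, every arc $a\notin P_{uv}$ has $\operatorname{slack}_{uv}(a)>\gamma w(a)$.*

*Proof.* By uniqueness, such an arc has positive slack. Fix $u,v$ and an arc $a=(x,y)$ with underlying edge $e$, and suppose that $0<\operatorname{slack}_{uv}(a)\le\gamma w(a)$.

The walk $P_{ux}\,a\,P_{yv}$ uses $e$ only once, since otherwise it could be shortened by at least $w(a)$. The path $P_{uv}$ does not use $a$. It does not use the reverse of $a$ either, since the slack would then be $2w(a)$.

Hence the slack equals $w(a)-z$, where $z=d_{G-e}(u,v)-d_{G-e}(u,x)-d_{G-e}(y,v)$ is independent of $w(a)$. So $z<w(a)\le z/(1-\gamma)$, which has probability at most $2\gamma/\sigma$. A union bound over at most $n^4$ triples finishes the proof. ∎

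We assume from now on that this event holds. Call $a$ a **splitter** for $(u,v)$ if $\operatorname{slack}_{uv}(a)\le\gamma w(a)$.

**Lemma 2.2.**

1. *Given a splitter for every pair $u\ne v$ with $d(u,v)<\infty$, all shortest-path trees can be computed in time $O(n^2)$.*
2. *Lowering each weight by at most a $\gamma/n$ fraction changes no shortest path.*

*Proof.* A splitter $(x,y)$ lies on $P_{uv}$. It is the last arc of $P_{uv}$ if $y=v$. Otherwise $P_{uv}$ ends with the same arc as its proper subpath $P_{yv}$. Memoized recursion proves the first claim.

For the second, let $P=P_{uv}$, let $P'$ be another simple $u$–$v$ path, and let $a$ be the heaviest arc of $P'\setminus P$. Then $w(P'\setminus P)-w(P\setminus P')>\gamma w(a)$, while $w(P'\setminus P)$ drops by at most $\gamma w(a)$. ∎

*Proof of Theorems 1.1 and 1.2 from Theorem 1.4.* Set $w(e)=(1+\varepsilon)\bar w(e)\exp(-\sigma Z_e)$, where the $Z_e$ are independent standard exponentials and $\sigma=\Theta(\varepsilon/\log n)$ is small enough that $w\ge\bar w$ w.h.p. These weights are $\sigma$-smooth, and only their leading bits need to be sampled.

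Apply Theorem 1.4. Output the trees together with $w$ truncated to a sufficiently long $O(\log n)$-bit mantissa. The truncated weights are still at least $\bar w$, since $\bar w$ is representable. By Lemma 2.2 they have the same shortest paths as $w$. ∎

## 3 Exact Directed APSP for Smooth Weights

We use the following explicit form of the Sum-to-Max-Covering of [5]. For $x,y\ge0$ and an integer $k\ge3$,
$$x+y\ \le\ \min_{1\le i<k}\max\Big\{\frac{kx}{i},\frac{ky}{k-i}\Big\}\ \le\ \frac{k}{k-2}(x+y).\tag{2}$$
The left inequality holds because $x+y$ is a convex combination of the two terms. For the right one, take $i=1+\lfloor(k-2)x/(x+y)\rfloor$ when $x+y>0$.

**Lemma 3.1.** *Let $0<\eta\le1$ and $s\le n$. For nonnegative matrices of shapes $n\times s$ and $s\times n$, or of shapes $s\times n$ and $n\times n$, we can find $(1+\eta)$-approximate Min-Plus witnesses in time $\tilde O(\lceil s/(\eta n)\rceil\,T(n))$.*

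*Proof.* Apply (2) with $k=O(1/\eta)$. In the first case, make $i$ part of the inner index. This gives one Min-Max Product with inner dimension less than $sk$.

In the second case, stack the matrices $\frac{k-i}{i}A$ for $1\le i<k$ and take their Min-Max Product with $B$. Multiply block $i$ of the result by $\frac{k}{k-i}$ and minimize over $i$. In both cases the product splits into $\lceil sk/n\rceil$ square ones. ∎

### 3.1 The Algorithm

We maintain a matrix $D$ with zero diagonal. Each finite entry is the length of a walk, and we store the heaviest arc of that walk. Starting from the weight matrix, $\lceil\log n\rceil$ squarings with $\eta=1$ give $D\le2n\cdot d$.

Let $\theta=\delta/2$. A **round** reads a fixed copy of $D$. For every power of two $1\le h<8n$ and both $\vartheta\in\{0,\theta\}$, it performs $\mathrm{polylog}(n)$ independent trials of the following kind. The parameter $\kappa=\Theta(\log^2n)$ is fixed below.

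1. Put each vertex in a set $S$ with probability $1/(4\kappa h)$. Sample each arc leaving $S$ with probability $1/(4\kappa)$.
2. For every pair $(u,v)$, find a sampled arc $b=(x,y)$ that minimizes
$$\operatorname{val}_\vartheta(b)=D[u,x]+(1-\vartheta)w(b)+D[y,v]$$
up to a factor $1+\eta$, where $\eta=\theta/(100h)$.
3. Replace $D[u,v]$ by $\operatorname{val}_0(b)$ if that is smaller.

The discount $\vartheta=\theta$ steers the minimization toward heavy arcs, of which few are nearly optimal. Step 2 is two applications of Lemma 3.1 with precision $\eta/3$. W.h.p. $|S|=\tilde O(n/h)$, so a round takes time $\tilde O(T(n)/\sigma)$.

### 3.2 Analysis

Say that $D$ has **error $\lambda$** if $D[u,v]\le(1+\lambda|P_{uv}|)\,d(u,v)$ for all pairs at finite distance. Here $|P_{uv}|$ is the number of arcs. Assume the first conclusion of Theorem 1.5 with $U=32n$.

**Lemma 3.2.** *W.h.p. a round reduces the error from $\lambda$ to $0.8\lambda$.*

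*Proof.* Fix $u\ne v$ and write $P=P_{uv}$ and $d=d(u,v)$. Lay $P$ out along $[0,d]$. The arcs that meet $[d/4,3d/4]$ have total weight at least $d/2$. Those lighter than $d/(4n)$ contribute at most $d/4$. Hence, for some $h$, there are $\Omega(h/\log n)$ of these arcs with weight in $[d/h,2d/h)$. Call them *good*.

A good arc $a$ splits $P$ into two paths of length at most $3d/4$. Therefore
$$\operatorname{val}_0(a)\le d+E,\qquad\text{where }E=\tfrac34\lambda|P|d.$$

Let $\mathcal R$ be the set of arcs $b$ with $w(b)\ge d/(2h)$ and slack at most $\theta w(b)$. It contains all good arcs. Its members are rivals, with positions in $[0,d]$ and scales in $(d/(4h),2d]$. Scale $q$ contributes at most $6d/q$ windows, so $|\mathcal R|\le48hr$. Arcs with a common tail have the same position, so $O(r\log n)$ members of $\mathcal R$ share any one tail. Choose $\kappa$ so that these two bounds are at most $\kappa h$ and $\kappa$.

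A given good arc is sampled with probability $1/(16\kappa^2h)$. Conditioned on this, the expected number of other sampled members of $\mathcal R$ is at most $1/2$. Summing over disjoint events, with probability $\Omega(1/(\kappa^2\log n))$ the sample meets $\mathcal R$ in exactly one arc $a$, and this arc is good. W.h.p. this happens in some trial for each value of $\vartheta$. Let $b$ be the arc returned in such a trial.

*Case 1: $E\ge\theta d/(4h)$.* Take $\vartheta=0$. Since $\eta d\le E/25$ and $\eta\le1/100$,
$$\operatorname{val}_0(b)\le(1+\eta)(d+E)\le d+1.05E.$$

*Case 2: $E<\theta d/(4h)$.* Take $\vartheta=\theta$. Then
$$d+\operatorname{slack}_{uv}(b)-\theta w(b)\le\operatorname{val}_\theta(b)\le(1+\eta)\Big(d+E-\frac{\theta d}{h}\Big)\le d-\frac{\theta d}{2h}.$$
Thus $b\in\mathcal R$, so $b=a$ and $\operatorname{val}_0(b)\le d+E$.

In both cases the new entry is at most $(1+0.8\lambda|P|)d$. ∎

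*Proof of Theorem 1.4 for directed graphs.* After $O(\log n)$ rounds the error is at most $\gamma/n^2$. The stored heaviest arc for $(u,v)$ then has weight at least $d(u,v)/n$ and slack at most $\gamma d(u,v)/n$. It is therefore a splitter, and Lemma 2.2 applies.

In floating-point arithmetic, we round weights and stored lengths upward. Both $\eta$ and $\lambda$ remain at least $n^{-O(1)}$. With sufficiently long $O(\log n)$-bit mantissas, Step 2 therefore keeps its guarantee, and Lemma 3.2 holds with $0.9$ in place of $0.8$. ∎

## 4 Equivalences with Matrix Products

*Proof of Theorem 1.3.* One direction of the first statement is Theorem 1.2. For the other, a backward approximation yields forward-approximate distances. By the proof of [5, Theorem 1.4], Min-Max Product reduces in time $\tilde O(n^2)$ to one instance of $(1+\varepsilon)$-Approximate Directed APSP on $3n$ vertices, for any constant $\varepsilon$.

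The first reduction in the second statement is the algorithm of Section 6. For the converse, let the finite entries of $A$ and $B$ lie in $\{0,\dots,M\}$, where $1\le M\le1/(7\varepsilon)$. Build the undirected three-layer graph with weights $2M+A[i,k]$ and $2M+B[k,j]$.

Two-edge paths between the outer layers have length at most $6M$, and all other paths between them have length at least $8M$. If a two-edge path exists, the reported path exceeds the optimum by at most $6M\varepsilon<1$. It is thus optimal and gives the product entry with a witness. Otherwise the entry is $\infty$. ∎

## 5 Few Rivals

If one window contains $r$ rivals, then we can encode any of their $r!$ orderings by changing the weights slightly. These changes hardly affect the probability density, so the event must be rare.

*Proof of Theorem 1.5.* We treat both parts in the units of $w$. Fix vertices $u,v$, a power of two $q$, and a window $[t,t+q/4)$. Let either $\ell=w$, or $\ell=\tau\lfloor w/\tau\rfloor$ for a fixed power of two $\tau\in[q/U,\delta q]$. A rival has position at most $d(u,v)$, so we may assume $0\le t\le Uq$. For each $q$ there are thus $n^{O(1)}$ choices to consider.

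Let $\mathbf a=(a_1,\dots,a_j)$, with $1\le j\le r$, be distinct rivals of scale $q$ with positions in the window. Write $a_i=(x_i,y_i)$. Then
$$d(u,x_i)<t+\frac q4,\qquad d(u,y_i)\ge d(u,v)-d(y_i,v)\ge t+q-\delta q\ge t+\frac{7q}8.\tag{3}$$
In particular, the $a_i$ belong to distinct edges.

Put $s=2\delta q$. Define $w^{\mathbf a}$ by subtracting $is$ from the weight of the edge of $a_i$, for each $i$. In the rounded case $s$ is a multiple of $\tau$, so in both cases $\ell$ decreases by the same amounts. The total decrease is at most $2r^2\delta q\le\sigma q/4\le q/4$.

**Claim 5.1.** *After this change, every simple shortest $u$–$v$ path contains $a_j$, and $a_j$ is the arc covering the point at distance $t+q/2$ along that path.*

*Proof.* Let $d$ refer to the weights before the change. Suppose a simple path uses two modified edges, or uses one of them backward. Then it visits some $y_i$ and later some $x_{i'}$. By (3), its old length is at least
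$$d(u,y_i)+d(x_{i'},v)\ge d(u,y_i)+d(u,v)-d(u,x_{i'})\ge d(u,v)+q/2.$$
Its new length therefore exceeds $d(u,v)$.

Any other simple path that avoids $a_j$ has new length at least $d(u,v)-(j-1)s$. On the other hand, some walk through $a_j$ has new length at most $d(u,v)+\delta q-js$, which is smaller.

Hence every new simple shortest path contains $a_j$ and no other modified edge. Its prefix up to $x_j$ is unmodified and shortest, so this prefix has length $d(u,x_j)\in[t,t+q/4)$. The new weight of $a_j$ is at least $3q/4$, so $a_j$ covers the point $t+q/2$. ∎

By the claim, $w^{\mathbf a}$ determines $a_j$. Adding $js$ back and repeating recovers all of $\mathbf a$.

For an $r$-tuple $\mathbf a$, let $\mathcal E_{\mathbf a}$ be the set of weight vectors for which $\mathbf a$ consists of distinct rivals of scale $q$ in the window. Let $\mathcal E'_{\mathbf a}=\{w^{\mathbf a}:w\in\mathcal E_{\mathbf a}\}$. We have just shown that the sets $\mathcal E'_{\mathbf a}$ are pairwise disjoint. Each is a translate of $\mathcal E_{\mathbf a}$, and the modified weights were at least $q$. So (1) gives $\Pr[\mathcal E'_{\mathbf a}]\ge e^{-1/2}\Pr[\mathcal E_{\mathbf a}]$.

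Let $p_q$ be the probability that some edge has weight in $[q/2,2q)$. Every $\mathcal E'_{\mathbf a}$ lies inside this event. Therefore
$$r!\cdot\Pr[\text{the window has at least }r\text{ rivals}]\le\sum_{\mathbf a}\Pr[\mathcal E_{\mathbf a}]\le2\sum_{\mathbf a}\Pr[\mathcal E'_{\mathbf a}]\le2p_q.$$
Each weight lies in two of the intervals $[q/2,2q)$, so $\sum_qp_q\le2n^2$. The total failure probability is at most $n^{O(1)}/r!=n^{-\Omega(\log\log n)}$. ∎

## 6 Exact Undirected APSP for Smooth Weights

Let $C=2^{\lceil\sqrt{\log n}\rceil}$, and let $U=C^K$ be the smallest power of $C$ that is at least $8n^2/\gamma$. Then $K=O(\sqrt{\log n})$. Put
$$\Lambda=\log U,\qquad m=C(2\Lambda)^K=n^{o(1)}.$$
The core of the algorithm is the following statement about integer weights.

**Theorem 6.1.** *Let $H$ be an undirected graph on $\tilde O(n)$ vertices with integer weights in $[1,U)$. Suppose they are uncrowded at every $(u,v,q)$ with $q\ge1/\delta$ and $d(u,v)<U$. Then w.h.p. we can compute every distance below $U$, together with a heaviest arc of a corresponding shortest path. This takes $n^{o(1)}$ Min-Plus Products with entries $O(m/\delta)$, and additional time $n^{2+o(1)}$.*

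### 6.1 The Algorithm for Integer Weights

As before, we maintain a matrix $D$ of lengths of walks, with their heaviest arcs. Initially $D$ is zero on the diagonal and infinite elsewhere.

There is one **phase** for each $R=C,C^2,\dots,U$. When it starts, $D$ is exact for all pairs at distance less than $R/C$. A phase has one **stage** for each $E=R,R/2,\dots,1$. When a stage starts, we have
$$\min\{D[u,v],R\}\le d(u,v)+E\qquad\text{for all }u,v.\tag{4}$$
This is trivial for $E=R$. Each stage will establish (4) with $E/2$ in place of $E$. By integrality, all distances below $R$ are then exact after the last stage.

A stage consists of $m$ **sweeps**. A sweep reads a fixed copy of $D$ and tries all choices of the following parameters:

- a scale $1\le q<U$ and a number $g\in\{1,C,\dots,R\}$, which determine $\Delta=\max\{q,E\}$, $\Gamma=\max\{g,\Delta\}$ and $Q=32C\Gamma$;
- multiples $\alpha\in[0,Q)$ and $\beta\in[0,C\Gamma]$ of $\Gamma$.

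For each choice it performs $O(\log^2n)$ independent trials of the following kind.

1. If $D[u,x]<R$ and $D[u,x]\equiv\alpha+\xi\pmod Q$ for some $|\xi|\le2\Delta$, set $X[u,x]=\xi$.
2. Sample each arc $(x,y)$ of scale $q$ with probability $1/(82r)$. If it is sampled, let $M[x,y]$ be its weight.
3. If $|D[y,v]-\beta|\le4\Delta$, set $Y[y,v]=D[y,v]-\beta$. All unset entries of $X,M,Y$ are $\infty$.
4. For every $(u,v)$, find an arc $b=(x,y)$ that minimizes $X[u,x]+M[x,y]+Y[y,v]$ up to an additive error $p=\delta\Delta/(4m)$, if the minimum is finite.
5. Replace $D[u,v]$ by $\operatorname{val}(b)=D[u,x]+M[x,y]+D[y,v]$ if that is smaller.

For Step 4, round all entries down to multiples of $p/3$. After rescaling and shifting, this step is two Min-Plus Products with entries $O(m/\delta)$. There are $m\,C^2\,\mathrm{polylog}(n)=n^{o(1)}$ trials in total, which gives the cost claimed in Theorem 6.1.

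### 6.2 Moving Along a Shortest Path

Fix a stage and a shortest path $P$ of length $L<R$ that starts at $u$. For an integer $t\in[0,L]$, let $x_t$ be the last vertex of $P$ with $d(u,x_t)\le t$. Let $q_t$ be the scale of the arc of $P$ that leaves $x_t$, and put $q_L=1$. Then
$$t-2q_t<d(u,x_t)\le t.$$
Define $\operatorname{err}(t)=\min\{D[u,x_t],R\}-d(u,x_t)$. This quantity is at most $E$ and never increases.

A pair $t<t'$ in $[0,L]$ is a **move** if both of the following hold:

- for some $g\in\{1,C,\dots,R\}$, both $t$ and $t'$ are multiples of $g$, and $t'-t\le\min\{Cg,R/C\}$;
- $q_{t'}\le q_t$ or $t'=t+1$.

**Lemma 6.2.** *Let $(t,t')$ be a move. W.h.p., $\operatorname{err}(t')$ after a sweep exceeds $\operatorname{err}(t)$ before the sweep by at most $E/(2m)$.*

*Proof.* Write $x=x_t$, $v=x_{t'}$ and $q=q_t$, and let $a=(x,y)$ be the arc of $P$ leaving $x$. The claim is trivial if $v=x$. It is also trivial if $D[u,x]\ge R$, since then $\operatorname{err}(t')\le R-d(u,v)\le\operatorname{err}(t)$. Assume that neither holds.

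*The true arc is a candidate.* We have $t'-2q<d(u,v)\le t'$. Indeed, either $q_{t'}\le q$, or $t'=t+1$ and $d(u,v)=t'$. Since also $t<d(u,y)<t+2q$, we get
$$t'-t-4q<d(y,v)<t'-t\le R/C.$$
Hence $D[y,v]=d(y,v)$. Moreover, (4) gives $t-2q<D[u,x]\le t+E$.

Consider the trials with this $q$ and with the $g$ of the move. Obtain $\alpha$ by rounding $t$ down to a multiple of $\Gamma$ and reducing modulo $Q$. Obtain $\beta$ by rounding $t'-t$ down to a multiple of $\Gamma$. Each rounding loses less than $\Delta$, since it loses nothing when $\Gamma=g$. So $X[u,x]$ and $Y[y,v]$ are finite. When $a$ is sampled, it has $\operatorname{val}(a)=d(u,v)+\operatorname{err}(t)$.

*Residues preserve comparisons.* Let $(x',y')$ be any arc of scale $q$ with $X[u,x']$ and $Y[y',v]$ finite. Then $d(x',v)\le2q+\beta+4\Delta\le7C\Gamma$, and the same bound holds for $x$. Because the graph is undirected,
$$|d(u,x')-d(u,x)|\le14C\Gamma.$$
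By (4), the numbers $D[u,x']-X[u,x']$ and $D[u,x]-X[u,x]$ differ by at most $14C\Gamma+E+4\Delta<Q$. They are congruent modulo $Q$, so they are equal.

Thus the objective in Step 4 differs from $\operatorname{val}$ by a constant. If $a$ is sampled, the returned arc $b=(x',y')$ satisfies
$$\operatorname{val}(b)\le d(u,v)+\operatorname{err}(t)+p,\qquad|d(u,x')-d(u,x)|\le4\Delta+E\le5\Delta.\tag{5}$$

*Case 1: $\delta q<2E$.* Then $p\le E/(2m)$. W.h.p. some trial samples $a$, and (5) proves the claim.

*Case 2: $\delta q\ge2E$.* Then $\Delta=q\ge1/\delta$. By (5), the slack of $b$ for $(u,v)$ is at most $E+p\le\delta q$. So $b$ belongs to the set of rivals of scale $q$ whose position is within $5q$ of $d(u,x)$.

This set does not depend on the sample. It meets at most 41 windows and so has fewer than $41r$ members. With probability at least $1/(164r)$, the arc $a$ is its only sampled member, and then $b=a$. W.h.p. this happens in some trial, and no error is added. ∎

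**Lemma 6.3.** *Some sequence of at most $m$ moves leads from $0$ to $L$.*

*Proof.* We prove the following by induction on $j$, for $C^j\le R/C$. If $s$ is a multiple of $C^j$ and $s\le s'\le\min\{s+C^j,L\}$, then at most $(2\Lambda)^j$ moves lead from $s$ to $s'$.

For $j=0$, one move suffices. For $j\ge1$, put $g=C^{j-1}$ and $t=s$, and repeat these steps.

1. Let $t^*$ be the largest multiple of $g$ in $[t,s']$ with $q_{t^*}\le q_t$. Go to $t^*$, using at most one move.
2. If $t^*+g>s'$, go to $s'$ by induction and stop.
3. Otherwise go to $t^*+g$ by induction, and make this the new $t$.

By the choice of $t^*$, Step 3 strictly increases $q_t$. There are only $\Lambda$ scales, so we use at most $\Lambda(1+(2\Lambda)^{j-1})\le(2\Lambda)^j$ moves.

Finally, $[0,L]$ consists of at most $C$ blocks to which this statement applies with $C^j=R/C$. ∎

*Proof of Theorem 6.1.* We have $\operatorname{err}(0)=0$. Apply Lemma 6.2 to the $i$-th move of Lemma 6.3 during the $i$-th sweep. After $m$ sweeps, $\operatorname{err}(L)\le E/2$. This proves (4) with $E/2$ for pairs at distance below $R$, and it is trivial for all other pairs. A union bound over all pairs and sweeps finishes the proof. ∎

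### 6.3 Arbitrary Weight Ranges

*Proof of Theorem 1.4 for undirected graphs.* For every power of two $\tau$, form a graph $H_\tau$ from the weights $\lfloor w/\tau\rfloor$. Delete the edges of weight at least $U$ and contract those of weight zero. Then discard loops and isolated vertices, and keep only a lightest edge among parallel ones. Let $H$ be the disjoint union of all $H_\tau$.

*Size.* Over all $\tau$, the contracted vertex sets form a laminar family with fewer than $2n$ members. A set that appears in $H_\tau$ has an outgoing edge with $w(e)<U\tau$, so it has been merged into a larger set by scale $U\tau$. It therefore appears for at most $\Lambda$ values of $\tau$, and $H$ has $O(n\log n)$ vertices.

Similarly, each edge is relevant for at most $\Lambda$ values of $\tau$. Each pair $u,v$ lies in distinct vertices of one component of $H_\tau$ for at most $\Lambda$ values. By sorting the edges and skipping empty scales, we can build $H$ and list these values for every pair in time $\tilde O(n^2)$.

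*Hypothesis of Theorem 6.1.* Distances below $U$ in $H_\tau$ agree with those under $\lfloor w/\tau\rfloor$. If $(x,y)$ is a rival in $H_\tau$ for a pair $(u,v)$ at distance below $U$, then $d(u,x)$ and $d(y,v)$ are also below $U$. So it is a rival under $\lfloor w/\tau\rfloor$, with the same position. By the second part of Theorem 1.5, Theorem 6.1 applies to $H$ w.h.p.

*Splitters.* For a connected pair $u\ne v$, choose any $\tau$ for which its distance in $H_\tau$ lies in $[U/8,U)$. Such a $\tau$ exists: take $U/4\le d(u,v)/\tau<U/2$, and note that rounding loses at most $n$.

The heaviest arc $a$ reported for this pair has $w(a)\ge\tau U/(8n)\ge n\tau/\gamma$. Its path expands to a simple path of the original graph with length at most $d(u,v)+n\tau$. Thus $\operatorname{slack}_{uv}(a)\le n\tau\le\gamma w(a)$, and $a$ is a splitter. Lemma 2.2 now gives all shortest-path trees.

The running time is dominated by $n^{o(1)}$ Min-Plus Products with entries $O(m/\delta)=n^{o(1)}/\sigma$, and is therefore $n^{\omega+o(1)}/\sigma$. ∎
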